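# The Price of Exact Zeros and Exact Edges in Compositional Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Liu and Tran-Dinh obtained last-iterate rates $\mathcal O(1/k)$, and $\mathcal O(1/k^2)$ under strong convexity, for nonsmooth compositional convex problems. Their motivation was that averaging destroys sparsity, sharp edges and low rank. We ask whether any first-order method can keep these rates while guaranteeing such structure. We normalize the Euclidean Lipschitz constants and assume a small strict complementarity margin $\delta$, with $k\ge1/\delta$ in the strongly convex case. Unpenalized variables may have any dimension, and nonzero entries of the solution may be arbitrarily small.

For an $\ell_1$ penalty and an $s$-sparse solution, requiring fewer than $q\lesssim\min\{s,\delta^{-2}\}$ false nonzeros multiplies the rate by $\Theta(\sqrt s/(\delta q))$, until it reaches the trivial bound. If only the $\ell_1$ norm of the solution is bounded and no false nonzero is allowed, the optimal dimension-free rates fall to $k^{-1/2}$ and $k^{-1}$. For total variation on a signal of length $p$ with $s$ jumps, excluding false edges with probability $1-\alpha\ge2/3$ costs a factor $\Theta(\min\{s,1/\alpha\}\sqrt p/\delta)$. The lower bounds hold for all randomized methods, and rounding attains them. In contrast, a rank guarantee costs at most a factor $\mathcal O(1/\delta)$.

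## 1. Introduction

We study how accurately a first-order method can solve

$$
\mathcal P^\star:=\min_{x=(u,z)}\Big\{\mathcal P(x):=f(x)+\lambda\|Du\|_1+H(g(x))\Big\}\tag{P}
$$

when its output must have the structure of a solution. The data are as follows.

1. The function $f$ is smooth and $\mu$-strongly convex with $\mu\ge0$. The function $H$ is convex and Lipschitz, and may be nonsmooth.
2. The map $g$ is smooth, and $\langle y,g(\cdot)\rangle$ is convex for every $y\in\operatorname{dom}H^*$.
3. The block $u\in\mathbb R^p$ is penalized and the block $z$ is not. Either $D=I$ (the *support model*) or $(Du)_i=u_{i+1}-u_i$ (the *edge model*).

An index $i$ is *false* for an output $(\hat u,\hat z)$ if $(D\hat u)_i\ne0$ although $(Du)_i=0$ at every minimizer.

Problem (P) belongs to the class treated by Zhu, Liu and Tran-Dinh [19]. Their bounds on the objective residual of the last primal iterate have order

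$$
\varepsilon_k:=\min\Big\{\frac{GR}{k},\ \frac{G^2}{\mu k^2}\Big\},
$$

where $R$ bounds the norm of a solution and $G$ collects the Lipschitz constants. They prefer last iterates because averages lose sparsity, low rank and sharp edges. Their theorems, however, concern only residuals and gaps. The natural improvement is a theorem that gives both the rate and the structure. We determine how much of this is possible.

**Representative applications.** The support model includes the square-root Lasso, $\ell_1$-regularized support vector machines, and the multi-distribution classification problem of [19] with an $\ell_1$ regularizer. The edge model includes total variation recovery of a signal with a nonsmooth data term.

**Limitation of existing work.** Three lines of research bear on the question.

$\diamond$ **Non-ergodic rates.** Last-iterate rates are available for several Lagrangian methods [7, 14, 15, 19]. These bounds do not control which entries of the iterate vanish.

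$\diamond$ **Identification.** Primal-dual methods identify supports or ranks after finitely many steps under suitable conditions [6, 8]. The explicit bounds in [4, 9, 17] depend on error-bound constants or condition numbers, and give no support guarantee at earlier iterations. Gap-safe screening [11] works at any iteration, but it uses a smooth loss to localize the dual solution.

$\diamond$ **Lower bounds.** The bounds in [12, 13, 16] put no structural requirement on the output. They therefore do not exclude a method with rate $\varepsilon_k$ and no false index.

**Our approach.** We arrange coordinates in pairs and fix the sum of each pair by an exact penalty. In a few pairs, a hidden linear term pushes one coordinate to zero. This term acts through a long chain of random rotations, so $k$ oracle calls reveal almost nothing about which pairs it affects. To avoid false indices, a method must erase many pairs, and it pays for every one of them.

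**Our contribution.** The results hold under Assumptions 2.1 and 2.2, which include a strict complementarity margin $\delta$. In (a)–(c) we also require $\delta\sqrt q\le G/400$, $\mu R\le G/2$, and $k\ge G/\delta$ if $\mu>0$, with $q=1$ in (b) and (c). Methods may fail with probability $\alpha\le1/3$.

(a) In the support model with at most $s\ge32q$ nonzeros, the optimal residual with fewer than $q$ false indices has order $G\min\{R,\sqrt s\,\varepsilon_k/(\delta q)\}$. Hard thresholding of any $\mathcal O(\varepsilon_k)$-accurate point attains it, whether that point is an average or a last iterate.

(b) If $\|u^\star\|_1\le R$ replaces the sparsity bound, the optimal dimension-free residual with no false index has order $G\min\{R,\sqrt{R\varepsilon_k/\delta}\}$. Both exponents in $\varepsilon_k$ are halved.

(c) In the edge model with at most $s$ jumps, $2\le s\le p-2$, the optimal residual with no false edge has order $G\min\{R,\min\{s,1/\alpha\}\sqrt p\,\varepsilon_k/\delta\}$. Thus randomization can save a factor of order $s$ for edges, while it saves only a constant for supports.

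(d) For a nuclear norm penalty and $\delta\le G$, residual $\mathcal O(G\varepsilon_k/\delta)$ is attainable without exceeding the rank of the solution. This is an upper bound only. We also show that the last iterate of [19] can have a false nonzero, and hence excess rank, at arbitrarily late iterations while all constants stay fixed.

**Comparison with the most related work.** The closest lower bounds are those of Nemirovsky [12] and Ouyang and Xu [13], which give the unstructured rates. Ours exceed these rates by unbounded factors, and we know of no earlier oracle lower bound for this trade-off. Fountoulakis and Martínez-Rubio [5] analyze spurious activations of one accelerated method on a smooth problem. Curtis, Robinson and Zebiane [3] give obstructions to identification under noise, whereas our oracle is exact.

Several tools are borrowed. Chains hidden by rotations come from [12, 16]. Simulating adaptive matrix-vector products with Gaussian vectors follows the block Krylov reduction of Chewi et al. [2]; we prove the version we need. Bounding inactive variables by the gap divided by the margin is classical in interior-point theory [18]. Rounding at a random level is the coarea idea used in image segmentation [1].

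**Paper outline.** Section 2 gives the assumptions and a decomposition of the residual. Section 3 constructs the hard instances and states the optimal rates. Section 4 treats rank, and Section 5 gives the last-iterate example. The longer proofs are in the appendices.

## 2. Background and a Decomposition of the Residual

### 2.1. Basic concepts

Unmarked norms are Euclidean, $\mathbf 1_J$ is the indicator vector of $J$, and $1/0=+\infty$. We write $X\asymp Y$ if $X/Y$ lies between two positive absolute constants.

One *oracle call* at $(x,y)$ returns $f(x)$, $\nabla f(x)$, $g(x)$ and $g'(x)^\top y$. A *method* is a measurable, possibly randomized procedure that makes $k$ adaptive calls and returns a point $\hat x=(\hat u,\hat z)$. It knows $H$, $D$, $\lambda$, the dimensions and all constants below. Other computation, including proximal steps, is free. No linear-span condition is imposed.

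### 2.2. Fundamental assumptions

**Assumption 2.1.** The function $f$ is $L_f$-smooth and $\mu$-strongly convex, and $H$ is convex and $M_H$-Lipschitz. The map $g$ is differentiable and $M_g$-Lipschitz. For $y\in\operatorname{dom}H^*$, the function $\langle y,g(\cdot)\rangle$ is convex and $L_g\|y\|$-smooth. Moreover, $M_g,M_H>0$ and

$$
M_gM_H+LR\le G,\qquad L:=L_f+L_gM_H .
$$

In [19], $M_g^2$ is introduced as the sum of the squared Lipschitz constants of the components of $g$. The analysis there uses $M_g$ only as a Lipschitz constant of $g$, and this is our meaning. We do not claim our lower bounds for the smaller class normalized by the sum of squares.

**Assumption 2.2.** There are $x^\star=(u^\star,z^\star)$ with $\|x^\star\|\le R$, $y^\star\in\partial H(g(x^\star))$ and $w^\star\in\lambda\,\partial\|\cdot\|_1(Du^\star)$ such that

$$
\nabla f(x^\star)+g'(x^\star)^\top y^\star+(D^\top w^\star,0)=0.\tag{2.1}
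$$

The set $S:=\operatorname{supp}(Du^\star)$ has at most $s$ elements, and $|w_i^\star|\le\lambda-\delta$ for all $i\notin S$, where $0<\delta\le\lambda$.

No lower bound is placed on the nonzero entries of $Du^\star$.

Fix $D,p,\lambda,G,R,\mu,s,\delta$. Consider all instances satisfying both assumptions, with $z$ and $g(x)$ of any finite dimension. Let $\mathcal E_k(q,\alpha)$ be the infimum of all $\varepsilon$ for which some method with $k$ calls achieves, on every such instance,

$$
\mathbb P\big(\mathcal P(\hat x)-\mathcal P^\star\le\varepsilon\ \text{ and }\ \hat x\text{ has fewer than }q\text{ false indices}\big)\ge1-\alpha .
$$

### 2.3. The residual and its key property

Put $\ell:=f+\langle y^\star,g(\cdot)\rangle$ and define the nonnegative functions

$$
\begin{aligned}
\Delta_\ell(x)&:=\ell(x)-\ell(x^\star)-\langle\nabla\ell(x^\star),x-x^\star\rangle,\\
\Delta_H(x)&:=H(g(x))-H(g(x^\star))-\langle y^\star,g(x)-g(x^\star)\rangle,\\
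\Delta_D(u)&:=\textstyle\sum_i\big(\lambda|(Du)_i|-w_i^\star(Du)_i\big).
\end{aligned}
$$

**Lemma 2.3.** *Under Assumptions 2.1 and 2.2,*

$$
\mathcal P(x)-\mathcal P^\star=\Delta_\ell(x)+\Delta_H(x)+\Delta_D(u),\qquad \Delta_D(u)\ge\delta\sum_{i\notin S}|(Du)_i|.\tag{2.2}
$$

*The false indices of $\hat x$ are the elements of $\operatorname{supp}(D\hat u)\setminus S$, and $\mathcal P(0)-\mathcal P^\star\le2GR$. If $\mathcal P(\bar x)-\mathcal P^\star\le\varepsilon$ and $\|\hat x-\bar x\|\le\varrho\le R$, then*

$$
\mathcal P(\hat x)-\mathcal P^\star\le2\varepsilon+2G\varrho+\Delta_D(\hat u).\tag{2.3}
$$

*Proof.* By (2.1) and $\langle w^\star,Du^\star\rangle=\lambda\|Du^\star\|_1$, the three functions sum to $\mathcal P(x)-\mathcal P(x^\star)$. Hence $x^\star$ is a minimizer. The margin gives the inequality in (2.2), so every minimizer has $\operatorname{supp}(Du)\subseteq S$.

The function $\Delta_H$ is $2M_gM_H$-Lipschitz and $\Delta_\ell$ is $L$-smooth. Both attain their minimum value $0$ at $x^\star$. Thus $\mathcal P(0)-\mathcal P^\star\le LR^2/2+2M_gM_HR\le2GR$.

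Finally, $\|\nabla\Delta_\ell\|^2\le2L\Delta_\ell$ gives $\Delta_\ell(\hat x)\le2\Delta_\ell(\bar x)+L\varrho^2$. Adding $\Delta_H(\hat x)\le\Delta_H(\bar x)+2M_gM_H\varrho$ proves (2.3). ∎

The next lemma is the known unstructured rate. Appendix A derives it from [19].

**Lemma 2.4.** *Under Assumptions 2.1 and 2.2, a deterministic method with $k$ calls finds $\bar x$ with $\mathcal P(\bar x)-\mathcal P^\star\le C_0\varepsilon_k$, where $C_0$ is an absolute constant. If $\|u^\star\|_1\le R$, it can also ensure $\|\bar u\|_1\le R$.*

## 3. Hard Instances and Optimal Rates

### 3.1. Intuition and derivation

**Step 1: Pairs.** We choose $a\in\mathbb R^p$, $B\in\mathbb R^{p\times m}$ and a set $J=\{1^+,1^-,\dots,m^+,m^-\}$ of $2m$ distinct indices such that

$$
Da=\mathbf 1_J,\qquad DBe_i=e_{i^+}-e_{i^-},\qquad B^\top B=bI,\qquad \|a\|^2\ge bm,\tag{3.1}
$$

where $b\in\{1,2\}$.

- In the support model, let $p\ge2m$. Take $J=\{1,\dots,2m\}$, $a=\mathbf 1_J$ and $Be_i=e_{2i-1}-e_{2i}$.
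- In the edge model, let $p\ge2m+2$. Put $j_i:=i\lfloor p/(m+1)\rfloor$ for $0\le i\le m$, and $j_{m+1}:=p+1$. Let $a_j=2i$ on the plateau $j_i<j<j_{i+1}$. For $1\le i\le m$, set $a_{j_i}=2i-1$, $Be_i=e_{j_i}$, $i^+=j_i-1$ and $i^-=j_i$. Here $\|a\|\le2m\sqrt p$.

Let $A:=B^\top/b$. Then $\Pi:=I-BA$ is the orthogonal projector onto $\operatorname{range}(B)^\perp$. Moving from $ta$ along $Be_i$ transfers mass between the two members of pair $i$. All other movements will be penalized.

**Step 2: The hidden pattern.** Let $\sigma\in\{0,\pm1\}^m$ have exactly $\nu\ge1$ nonzero entries. The solution will have $u^\star=t(a+B\sigma)$, so $(Du^\star)_{i^\pm}=t(1\pm\sigma_i)$. Its zeros inside $J$ form the set

$$
Z(\sigma):=\{i^-:\sigma_i=1\}\cup\{i^+:\sigma_i=-1\}.
$$

**Step 3: The chain.** Put

$$
N:=10k,\qquad r:=\frac{k\varepsilon_k}{240G},\qquad \kappa:=\frac{r}{t\sqrt{N\nu}},\qquad \psi_j:=\frac{\delta+b\mu t}{\kappa}+(j-1)\mu\kappa t .
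$$

Let $O_1,\dots,O_N$ be orthogonal $d\times d$ matrices, and let $V$ consist of the first $m$ columns of $I_d$. For $z=(z_1,\dots,z_N)\in(\mathbb R^d)^N$, define $H:=\frac G4\|\cdot\|$, $g=(g_0,\dots,g_N)$ and

$$
\begin{aligned}
g_0(x)&:=\Pi(u-ta),\\
g_1(x)&:=\big(z_1-\kappa O_1VA(u-ta)\big)/\max\{1,\kappa\},\\
g_j(x)&:=z_j-O_jO_{j-1}^\top z_{j-1}\qquad(2\le j\le N),\\
f(x)&:=\tfrac\mu2\big(\|u-ta\|^2+\|z\|^2\big)-\lambda\langle\mathbf 1_J,Du\rangle-\psi_{N+1}\langle O_NV\sigma,z_N\rangle .
\end{aligned}\tag{3.2}
$$

The map $g$ is affine. The pattern $\sigma$ enters only at the far end of the chain, after a rotation.

### 3.2. Analysis of the hard instances

The first lemma shows that these instances are admissible, and the second shows that $\sigma$ stays hidden. Both are proved in Appendix B. Let $c_0:=10^{-6}$; we have not optimized constants.

**Lemma 3.1.** *Suppose that $0<\delta\le\lambda$, $\mu R\le G/2$, $\delta\sqrt\nu\le G/100$, $\mu t\le\delta$ and*

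$$
0<t\le\min\Big\{\frac{R}{4\|a\|},\ \frac{c_0\varepsilon_k}{\delta\nu}\Big\}.
$$

*Then (3.2) satisfies Assumptions 2.1 and 2.2 for every $s\ge2m$, with $S=J\setminus Z(\sigma)$. Moreover, for every $x$,*

$$
\mathcal P(x)-\mathcal P^\star\ge\tfrac G8\|\Pi(u-ta)\|.\tag{3.3}
$$

**Lemma 3.2.** *Let $O_1,\dots,O_N$ be independent and Haar distributed. For every $\eta>0$ there is $d=d(m,k,\eta)$ with the following property. For every method with $k$ calls, there is a probability law $Q$ on $\mathbb R^p$ such that, for every $\sigma$ with $\nu$ nonzero entries, the law of $\hat u$ on (3.2) is within total variation distance $\eta$ of $Q$.*

### 3.3. The full algorithm

The matching upper bounds need one rounding step, which makes no oracle call.

> **Algorithm R (Solve, then round).**
>
> 1. Compute $\bar x=(\bar u,\bar z)$ by Lemma 2.4, and put $\varepsilon:=C_0\varepsilon_k$.
> 2. Obtain $\hat u$ and a radius $\varrho$ by one of the following rules.
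>    - **(R1), supports.** Let $\tau:=\varepsilon/(\delta q)$. Set to zero the entries of $\bar u$ of modulus at most $\tau$. Put $\varrho:=\sqrt{2s}\,\tau$.
>    - **(R2), edges, deterministic.** Let $\tau:=\varepsilon/\delta$. Set to zero the entries of $D\bar u$ of modulus at most $\tau$, and sum the remaining differences starting from $\hat u_1=\bar u_1$. Put $\varrho:=(s+1)\sqrt p\,\tau$.
>    - **(R3), edges, randomized, $\alpha>0$.** Let $\tau:=\varepsilon/(\alpha\delta)$. Draw one $\vartheta$ uniformly from $[0,1)$ and set $\hat u_j:=\tau\lfloor\bar u_j/\tau+\vartheta\rfloor$ for all $j$. Put $\varrho:=\sqrt p\,\tau$.
> 3. Return $(\hat u,\bar z)$ if $\varrho\le R$, and return $0$ otherwise.

In the rest of this section we assume

$$
0\le\alpha\le\tfrac13,\qquad 0<\delta\le\min\Big\{\lambda,\frac{G}{400\sqrt q}\Big\},\qquad \mu R\le\frac G2,\qquad k\ge\frac G\delta\ \text{ if }\mu>0.\tag{3.4}
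$$

The proofs of the following results are in Appendix C.

### 3.4. Optimal rates for supports

**Theorem 3.3.** *In the support model, suppose that (3.4) holds and $32q\le s\le p$. Then*

$$
\mathcal E_k(q,\alpha)\asymp G\min\Big\{R,\ \frac{\sqrt s\,\varepsilon_k}{\delta q}\Big\}.
$$

*The deterministic rule (R1) attains the upper bound.*

**Remark 3.4.** Take $\mu=0$ and $\delta=\lambda=G/(400\sqrt s)$, so the margin is the largest that this penalty permits. The theorem becomes

$$
\mathcal E_k(q,\alpha)\asymp GR\min\{1,s/(qk)\}.
$$

Suppose a method guarantees residual $KGR/k$, where $K\ge1$ and $k/K$ exceeds an absolute constant. It must then allow $\Omega(s/K)$ false nonzeros. In particular, the algorithm of [19], tuned as in Appendix A, has $\Omega(s)$ false nonzeros in its last iterate on some instance.

**Corollary 3.5.** *In the support model, let $p$ be arbitrary and replace $|S|\le s$ by $\|u^\star\|_1\le R$. If (3.4) holds with $q=1$, then over this class*

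$$
\mathcal E_k(1,\alpha)\asymp G\min\big\{R,\sqrt{R\varepsilon_k/\delta}\big\}.
$$

*For fixed constants, this has order $k^{-1/2}$ if $\mu=0$ and order $k^{-1}$ if $\mu>0$.*

These are the exponents of the subgradient method. The hard instances in the corollary have dimension growing with $k$.

### 3.5. Optimal rates for edges

**Theorem 3.6.** *In the edge model, suppose that (3.4) holds with $q=1$, and that $2\le s\le p-2$. Then*

$$
\mathcal E_k(1,\alpha)\asymp G\min\Big\{R,\ \min\Big\{s,\frac1\alpha\Big\}\frac{\sqrt p\,\varepsilon_k}{\delta}\Big\}.
$$

*The better of rules (R2) and (R3) attains the upper bound.*

**Remark 3.7.** Even with at most two jumps and a strongly convex objective, there is no convergence rate uniform in the signal length. Confidence is also expensive: the factor $1/\alpha$ cannot be replaced by $\log(1/\alpha)$ through repetition.

**Remark 3.8.** The lower bounds do not rely on multiple minimizers. If $\mu=0$, we may build (3.2) with a positive modulus so small that $\varepsilon_k$ is unchanged and Lemma 3.1 still applies. The minimizer is then unique.

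## 4. Application to Low-Rank Optimization

Let $u$ be a matrix and replace $\lambda\|Du\|_1$ by the nuclear norm $\lambda\|u\|_*$. In Assumption 2.2, take $D=I$ and $w^\star\in\lambda\,\partial\|\cdot\|_*(u^\star)$. Replace the conditions on $S$ by the requirement that at most $\operatorname{rank}u^\star$ singular values of $w^\star$ exceed $\lambda-\delta$.

**Proposition 4.1.** *Under Assumption 2.1 and this form of Assumption 2.2, with $\delta\le G$, a deterministic method with $k$ calls returns $\hat x$ such that*

$$
\operatorname{rank}\hat u\le\operatorname{rank}u^\star,\qquad \mathcal P(\hat x)-\mathcal P^\star\le5G\min\{R,C_0\varepsilon_k/\delta\}.
$$

*The method need not know the rank. In the support model, the same residual is attainable with $\|\hat u\|_0\le\|u^\star\|_0$.*

The proof is in Appendix D. The last statement shows that the factor $\sqrt s$ in Theorem 3.3 comes from locating the nonzeros and is not needed merely to limit their number. We do not know whether the factor $G/\delta$ is necessary in Proposition 4.1.

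## 5. An Example for the Last Iterate

The last iterate of [19] does not provide even the rank guarantee. For $0<\omega\le1$, consider

$$
\min_{(u,z)\in\mathbb R^2}\ \lambda|u|+|g(u,z)|,\qquad g(u,z):=u+\omega(z-1).\tag{5.1}
$$

The unique minimizer is $(0,1)$, with $y^\star=w^\star=0$. The constants $M_g=G=\sqrt2$, $M_H=R=1$ and $\delta=\lambda$ are valid for every $\omega$.

The convex semi-ergodic variant of [19, Algorithm 1] has parameters $\rho_0>0$ and $\gamma\in(0,1)$. With $\rho_k=(k+1)\rho_0$ and $L_k=2\rho_k/\gamma$, it reads

$$
\begin{aligned}
y^{k+1}&=\operatorname{proj}_{[-1,1]}\big(\tilde y^k+\rho_kg(\tilde x^k)\big),\\
x^{k+1}&=\operatorname{prox}_{\lambda|u|/L_k}\big(\tilde x^k-(1,\omega)\,y^{k+1}/L_k\big),\\
\Theta_{k+1}&=g(x^{k+1})-g(\tilde x^k)+(y^{k+1}-\tilde y^k)/\rho_k,\\
\tilde y^{k+1}&=\tilde y^k+(1-\gamma)\rho_0\big[(k+1)\Theta_{k+1}-k\Theta_k\big],\\
\tilde x^{k+1}&=x^{k+1}+\tfrac{k}{k+2}(x^{k+1}-x^k).
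\end{aligned}
$$

**Proposition 5.1.** *Fix $\rho_0$ and $\gamma$, let $\lambda=\frac12\min\{1,\rho_0\}$, and start all sequences at zero. For every $\omega\in(0,1]$ there is $k>\lambda/(3\rho_0\omega)$ with $u^k\ne0$.*

Thus no number of iterations depending only on these constants ensures that later iterates have the correct support or rank. The proof is in Appendix D.

## Appendix A. The Proof of Lemma 2.4

We use the semi-ergodic theorem in [19, Section 3.5.1]. It assumes the smoothness, convexity and Lipschitz conditions of Assumption 2.1 and a saddle point, here $(x^\star,y^\star)$. The proximal term may be any proper closed convex function. For $y^0\in\operatorname{dom}H^*$, it gives

$$
\mathcal P(x^j)-\mathcal P^\star\le\frac1{2j}\Big[\Big(L+\frac{M_g^2\rho_0}{\gamma}\Big)\|x^0-x^\star\|^2+\frac{(\|y^0\|+M_H)^2}{(1-\gamma)\rho_0}\Big].
$$

Each iteration uses at most three calls. Suppose $\|x^0-x^\star\|\le R'\le R$, and take $\gamma=\frac12$ and $\rho_0=2M_H/(M_gR')$. Since $\|y^0\|\le M_H$, the residual is at most $4GR'/j$.

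One run from zero therefore gives residual $20GR/k$; for $k<3$ we return zero. This is at most $3960\,\varepsilon_k$ when $k<198G/(\mu R)$.

Otherwise we restart. Put $R_i:=2^{-i}R$, and let stage $i\ge0$ run $\lceil32G/(\mu R_i)\rceil$ iterations with $R'=R_i$. Its residual is at most $\mu R_i^2/8$, so its output is within $R_{i+1}$ of $x^\star$. Since $\mu R\le G$, stages $0,\dots,i$ use at most $198G/(\mu R_i)$ calls. For the largest $i$ for which this number is at most $k$, we have $R_i<396G/(\mu k)$. Hence $C_0=20000$ suffices.

For the last claim, add the indicator of $\{\|u\|_1\le R\}$ to the proximal term. The pair $(x^\star,y^\star)$ remains a saddle point. ∎

## Appendix B. Analysis of the Hard Instances

### B.1. The proof of Lemma 3.1

Since $\|\Pi u\|^2+\|Au\|^2\le\|u\|^2$, the linear part of $g$ maps $x$ to a vector of squared norm at most

$$
\|\Pi u\|^2+2\|Au\|^2+4\|z\|^2\le4\|x\|^2 .
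$$

Assumption 2.1 thus holds with $M_g=2$, $M_H=G/4$, $L_g=0$ and $L_f=\mu$.

Write $Z=Z(\sigma)$ and set

$$
u^\star=t(a+B\sigma),\qquad z_j^\star=\kappa tO_jV\sigma,\qquad w^\star=\lambda\mathbf 1_J-\delta\mathbf 1_Z .
$$

Then $g(x^\star)=0$, and $Du^\star$ is nonnegative with support $J\setminus Z$. The vector $w^\star$ equals $\lambda$ on this support and lies in $[0,\lambda-\delta]$ elsewhere. By (3.1), $\|u^\star\|\le2t\|a\|\le R/2$. Also $\|z^\star\|=r\le R/240$, so $\|x^\star\|\le R$.

Define the multipliers

$$
y_0^\star=\delta\Pi D^\top\mathbf 1_Z,\qquad y_1^\star=\max\{1,\kappa\}\psi_1O_1V\sigma,\qquad y_j^\star=\psi_jO_jV\sigma\quad(j\ge2).
$$

The $z_j$-component of (2.1) is $(\mu\kappa t+\psi_j-\psi_{j+1})O_jV\sigma=0$. Since $(DB)^\top\mathbf 1_Z=-\sigma$, the $u$-component is

$$
\mu tB\sigma-\delta BAD^\top\mathbf 1_Z-\kappa\psi_1A^\top\sigma=\tfrac1b\,(b\mu t+\delta-\kappa\psi_1)B\sigma=0 .
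$$

It remains to bound $y^\star$. We have $\|D\|\le2$, $\kappa\psi_1\le3\delta$ and $\psi_j\le\psi_{N+1}$. Hence $\|y^\star\|^2\le\nu(13\delta^2+N\psi_{N+1}^2)$. Using the definition of $\kappa$ and $\mu\varepsilon_k\le G^2/k^2$, we get

$$
\|y^\star\|\le4\delta\sqrt\nu+\frac{3\delta tN\nu}{r}+N\mu r\le\frac G{25}+7200c_0G+\frac G{24}\le\frac G8 .
$$

Thus $y^\star\in\partial H(0)$, and Assumption 2.2 holds. Finally, (2.2) gives

$$
\mathcal P(x)-\mathcal P^\star\ge\Delta_H(x)=\tfrac G4\|g(x)\|-\langle y^\star,g(x)\rangle\ge\tfrac G8\|g_0(x)\|.\qquad∎
$$

### B.2. The proof of Lemma 3.2

**A stronger oracle.** Give the method $O_1V$ and $O_NV\sigma$ at the start. In one *round*, let it submit $v_1,\dots,v_N\in\mathbb R^d$ and receive $O_{j'}O_j^\top v_j$ for all $|j-j'|=1$. The initial data determine $f$. One round evaluates $g(x)$ and another evaluates $g'(x)^\top y$. It therefore suffices to treat $T:=2k$ rounds. Note that $N\ge4T+2$.

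**Sampling the rotations on demand.** For each layer $j$, keep matrices $X_j,Y_j$ with orthonormal columns, initially empty, that record the relation $O_jX_j=Y_j$. Conditionally on all previous evaluations, the $O_j$ are independent and uniform subject to these relations. The following rules therefore generate evaluations with the correct joint law.

- To evaluate $O_j^\top v$, compute $(I-Y_jY_j^\top)v$. If it is nonzero, append its normalization to $Y_j$, and append the normalization of $(I-X_jX_j^\top)\xi$ to $X_j$, where $\xi$ is a fresh standard Gaussian vector. Return $X_jY_j^\top v$.
- To evaluate $O_jv$, exchange the roles of $X_j$ and $Y_j$ and use a fresh Gaussian vector $\zeta$.

The initial data use the second rule. In round $i$, first evaluate every $O_j^\top v_j$, using a Gaussian vector $\xi_{j,i}$ reserved for this purpose. Then apply $O_{j\pm1}$ to the results. Each matrix has at most $m+3T$ columns, so the rules are well defined almost surely for large $d$.

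**Locality.** Call the following vectors *generators*: the columns of $V$, placed at layer $1$; the vector $V\sigma$, placed at layer $N$; and each $\xi_{j,i}$, placed at layer $j$. We claim that the following hold after round $i\le T$.

1. Each column of $X_j$ is a linear combination of generators placed within distance $i$ of layer $j$.
2. The coefficients of these combinations, the matrices $Y_j$, and all answers are computed by a rule that does not depend on $\sigma$. Its inputs are the method's random seed, the vectors $\zeta$, and the inner products between generators at most $2T$ layers apart.

Both statements hold for the initial data, with $i=0$. In round $i$, the query $v_j$ is a function of the seed and earlier answers. Evaluating $O_j^\top v_j$ involves only the old columns of $X_j$ and $\xi_{j,i}$. The result is thus a combination of generators within distance $i-1$ of $j$, and hence within distance $i$ of $j\pm1$. Each orthogonalization against $X_j$, and each product with $X_j^\top$, uses only inner products between generators within distance $i$ of $j$. Such generators are at most $2T$ layers apart. This proves the claim by induction.

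Let $\Xi$ be the $d\times NT$ matrix with columns $\xi_{j,i}$. Apart from the constants $V^\top V=I$ and $\|V\sigma\|^2=\nu$, the required inner products are contained in $\Xi^\top\Xi$ and

$$
\Lambda_\sigma:=\Big((V^\top\xi_{j,i})_{j\le2T+1},\ (\sigma^\top V^\top\xi_{j,i})_{j\ge N-2T}\Big).
$$

The product $V^\top V\sigma$ is not required, because $N-1>2T$. The two ranges of $j$ are disjoint. Hence $\Lambda_\sigma$ has independent centered Gaussian entries, of variance $1$ in the first group and $\nu$ in the second. Its law does not depend on $\sigma$.

**Decoupling the Gram matrix.** Split $\Xi$ into its first $m$ rows $\Xi_1$ and the remaining rows $\Xi_2$. Then $\Lambda_\sigma$ is a function of $\Xi_1$, and

$$
\Xi^\top\Xi=C+W,\qquad C:=\Xi_1^\top\Xi_1,\quad W:=\Xi_2^\top\Xi_2 .
$$

The Wishart matrix $W$ is independent of $\Xi_1$. For $d\ge m+NT$, its density on positive definite matrices is proportional to $(\det W)^{(d-m-NT-1)/2}e^{-\operatorname{tr}W/2}$; see [10, Theorem 3.2.1]. For fixed $C$, the density of $C+W$ divided by that of $W$, evaluated at $W$, is

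$$
\Gamma=\mathbf 1_{\{W\succ C\}}\det(I-W^{-1}C)^{(d-m-NT-1)/2}\,e^{\operatorname{tr}C/2}.
$$

As $d\to\infty$, we have $W/d\to I$ in probability. Therefore $d\log\det(I-W^{-1}C)\to-\operatorname{tr}C$ and $\Gamma\to1$ in probability. The total variation distance between the two laws equals $\mathbb E(1-\Gamma)_+$ and tends to zero.

The law of $C$ depends on neither $d$ nor $\sigma$. By dominated convergence, for large $d$ the pairs $(\Lambda_\sigma,C+W)$ and $(\Lambda_\sigma,W)$ are within total variation distance $\eta$ for every $\sigma$. The law of the second pair does not depend on $\sigma$. Let $Q$ be the output law obtained by supplying this pair to the rule in statement 2, with output zero wherever that rule is undefined. ∎

## Appendix C. Optimal Rates

### C.1. The upper bounds in Theorems 3.3 and 3.6

By (2.2), $\Delta_D(\bar u)\le\varepsilon$ and $\sum_{i\notin S}|(D\bar u)_i|\le\varepsilon/\delta$. Setting entries of $D\bar u$ to zero cannot increase $\Delta_D$, since its summands are nonnegative.

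*Rule (R1).* The entries outside $S$ have total modulus at most $q\tau$, so fewer than $q$ of them exceed $\tau$. The deleted entries have squared norm at most $s\tau^2+q\tau^2\le\varrho^2$. Also $\varepsilon=\delta q\tau\le G\sqrt q\,\tau\le G\varrho$.

*Rule (R2).* Every difference outside $S$ is deleted. The deleted differences have total modulus at most $(s+1)\tau$, which bounds $\|\hat u-\bar u\|_\infty$. Also $\varepsilon=\delta\tau\le G\varrho$.

*Rule (R3).* We have $\|\hat u-\bar u\|_\infty\le\tau$ and $\mathbb E\hat u=\bar u$. The rounding is monotone, so $D\hat u$ stays in a fixed closed orthant containing $D\bar u$. On that orthant $\Delta_D$ is linear in $Du$, and hence $\mathbb E\Delta_D(\hat u)=\Delta_D(\bar u)\le\alpha\delta\tau$. By Markov's inequality, $\Delta_D(\hat u)<\delta\tau$ with probability at least $1-\alpha$. Every nonzero entry of $D\hat u$ has modulus at least $\tau$, so on this event (2.2) excludes false edges. Also $\varepsilon\le\delta\tau\le G\varrho$.

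In each case, with the required probability, $\|\hat u-\bar u\|\le\varrho$ and both $\varepsilon$ and $\Delta_D(\hat u)$ are at most $G\varrho$. If $\varrho\le R$, then (2.3) bounds the residual by $5G\varrho$. Otherwise the output $0$ has no false index and has residual at most $2GR$. Therefore

$$
\mathcal P(\hat x)-\mathcal P^\star\le5G\min\{R,\varrho\},\tag{C.1}
$$

which proves both upper bounds. ∎

### C.2. The lower bound in Theorem 3.3

Take $\nu:=16q$ and $m:=\nu\lfloor s/(2\nu)\rfloor$, so that $s/4\le m\le s/2$. Let

$$
0<t\le\min\Big\{\frac R{4\sqrt s},\ \frac{c_0\varepsilon_k}{16q\delta}\Big\}.\tag{C.2}
$$

If $\mu>0$, then (3.4) gives $\mu t\le G^2/(k^2\delta)\le\delta$. Thus Lemma 3.1 applies.

Split the $m$ pairs into $\nu$ blocks of equal size. Independently in each block, choose one of its $2m/\nu$ indices uniformly. Let $\sigma$ be the pattern for which the chosen indices form $Z(\sigma)$.

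Suppose that, on every instance and with probability at least $2/3$, a method has residual below $Gt\sqrt s/16$ and fewer than $q$ false indices. By (3.3), success implies $\|\Pi(\hat u-ta)\|^2<mt^2$. Each pair on which $\hat u$ vanishes contributes $2t^2$ to this squared norm, so fewer than $m/2$ pairs vanish. Success therefore implies

$$
|\operatorname{supp}\hat u\cap J|\ge m/2\qquad\text{and}\qquad|\operatorname{supp}\hat u\cap Z(\sigma)|<q.\tag{C.3}
$$

Apply Lemma 3.2 with $\eta=1/9$. If $\hat u\sim Q$ is drawn independently of $\sigma$, then (C.3) has probability at least $5/9$.

Now fix any $\hat u$ satisfying the first condition in (C.3). The variable $X:=|\operatorname{supp}\hat u\cap Z(\sigma)|$ is a sum of independent Bernoulli variables. Its mean $M$ is at least $\nu/4=4q$, and its variance is at most $M$. Chebyshev's inequality gives

$$
\mathbb P(X<q)\le\frac{M}{(3M/4)^2}\le\frac49 .
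$$

This is a contradiction. Hence $\mathcal E_k(q,\alpha)\ge Gt\sqrt s/16$, and equality in (C.2) gives the claim. ∎

### C.3. The proof of Corollary 3.5

For the upper bound, use Lemma 2.4 with $\|\bar u\|_1\le R$ and threshold at $\tau=\varepsilon/\delta$. No false index remains, and $\|\hat u-\bar u\|\le\varrho:=\sqrt{R\tau}$. If $\varrho\le R$, then $\tau\le\varrho$ and $\varepsilon\le G\varrho$. The proof of (C.1) now applies.

For the lower bound, take $t:=\min\{R/32,\ c_0\varepsilon_k/(16\delta)\}$ and $p=s:=\lfloor R/t\rfloor\ge32$. Then $t\le R/s\le R/(4\sqrt s)$, so (C.2) holds with $q=1$. The instances of Appendix C.2 satisfy $\|u^\star\|_1=2mt\le R$. They give the lower bound

$$
\frac{Gt\sqrt s}{16}\ge\frac G{16}\sqrt{\frac{Rt}2}.\qquad∎
$$

### C.4. The lower bound in Theorem 3.6

Take $\nu=1$ and

$$
m:=\min\Big\{\Big\lfloor\frac s2\Big\rfloor,\Big\lfloor\frac1{3\alpha}\Big\rfloor\Big\}\ge\frac16\min\Big\{s,\frac1\alpha\Big\},\qquad t:=\min\Big\{\frac{R}{8m\sqrt p},\frac{c_0\varepsilon_k}\delta\Big\}.
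$$

Then $m\ge1$ and $p\ge2m+2$. As in Appendix C.2, Lemma 3.1 applies.

Suppose that, on every instance and with probability at least $1-\alpha$, a method has residual below $Gtm\sqrt p/24$ and no false edge. For each of the $2m$ patterns $\sigma=\pm e_i$, success implies that $\hat u$ belongs to

$$
\mathcal A_\sigma:=\big\{u:\ \|\Pi(u-ta)\|<tm\sqrt p/3,\ \ \operatorname{supp}(Du)\subseteq J\setminus Z(\sigma)\big\}.
$$

Lemma 3.2 with $\eta=1/(12m)$ gives $Q(\mathcal A_\sigma)\ge1-\alpha-\eta$. Since $2m(\alpha+\eta)\le5/6$, some $u$ lies in all these sets. The sets $Z(\sigma)$ cover $J$, so $Du=0$ and $u$ has a constant value $c$.

The projector $\Pi$ keeps all coordinates on the $m+1$ plateaus. Each plateau has at least $\lfloor p/(m+1)\rfloor-1\ge p/(3(m+1))$ coordinates. Therefore

$$
\|\Pi(u-ta)\|^2\ge\frac{p}{3(m+1)}\sum_{i=0}^m(c-2it)^2\ge\frac{p\,t^2m(m+2)}9 .
$$

This contradicts $u\in\mathcal A_\sigma$. Hence $\mathcal E_k(1,\alpha)\ge Gtm\sqrt p/24$, as required. ∎

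## Appendix D. The Proofs of Propositions 4.1 and 5.1

### D.1. The proof of Proposition 4.1

Put $\Delta_D(u):=\lambda\|u\|_*-\langle w^\star,u\rangle$. The identity in (2.2), the bound at zero, (2.3) and the rate in Lemma 2.4 keep their proofs.

Let $\bar u=\sum_i\varsigma_ia_ib_i^\top$ be a singular value decomposition with $\varsigma_1\ge\varsigma_2\ge\cdots$, and let $\varepsilon=C_0\varepsilon_k$. Von Neumann's trace inequality gives

$$
\delta\sum_{i>\operatorname{rank}u^\star}\varsigma_i\le\Delta_D(\bar u)\le\varepsilon .
$$

Delete the longest tail of singular values whose sum is at most $\varrho:=\varepsilon/\delta$. The result $\hat u$ has rank at most $\operatorname{rank}u^\star$, and $\|\hat u-\bar u\|\le\varrho$ in the Frobenius norm.

The sum $\Delta_D(\bar u)=\sum_i\varsigma_i(\lambda-a_i^\top w^\star b_i)$ has nonnegative terms, so $\Delta_D(\hat u)\le\varepsilon\le G\varrho$. Returning zero when $\varrho>R$, we obtain (C.1). For the support model, use the moduli of the entries, in decreasing order, in place of the singular values. ∎

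### D.2. The proof of Proposition 5.1

Put $Y_k:=\tilde y^k+\rho_kg(\tilde x^k)$. Let $K\le\infty$ be the first index with $|Y_K|>\lambda$. For $k<K$, since $\lambda<1$, induction gives

$$
y^{k+1}=Y_k,\qquad u^{k+1}=0,\qquad\Theta_{k+1}=g(x^{k+1}).
$$

If $K$ is finite, then $|y^{K+1}|>\lambda$, so $u^{K+1}\ne0$.

Define $E_k:=k(z^k-1)$, $v_0:=-1$, and $v_k:=E_k-E_{k-1}$ for $k\ge1$. For $k\le K$, the updates give $\tilde y^k=(1-\gamma)\rho_0\omega E_k$ and $(k+1)(\tilde z^k-1)=E_k+v_k$. Consequently,

$$
Y_k=\rho_0\omega\big[(2-\gamma)E_k+v_k\big]\quad(k\le K),\qquad v_{k+1}=v_k-\frac{\gamma\omega}{2\rho_0}Y_k\quad(k<K).
$$

Let $k_1:=\lfloor\rho_0/(\omega\lambda)\rfloor$. For $k\le\min\{K,k_1\}$, the second relation yields $|v_k+1|\le\frac12$. Hence $-3k/2\le E_k\le-k/2$ and

$$
\tfrac12\rho_0\omega(k+1)\le|Y_k|\le3\rho_0\omega(k+1).
$$

If $K>k_1$, the left inequality gives $|Y_{k_1}|>\rho_0^2/(2\lambda)>\lambda$, a contradiction. Thus $K\le k_1$. The right inequality at $k=K$ then gives $K+1>\lambda/(3\rho_0\omega)$. ∎
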